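# On the Cost of Generalized Shift-Splitting for Planar Saddle Point Problems: A Square Root Law in the Mesh Péclet Number

Claude

*Autonomous unpublished manuscript*

**Keywords:** Generalized shift-splitting, Nonsymmetric saddle point problem, Oseen equations, Mesh Péclet number, Arithmetic complexity.

**Abstract.** We show that a generalized shift-splitting preconditioner solves the two-dimensional finite element Oseen system in $n\sqrt{1+P}$ operations, up to logarithmic factors, with the setup and all inner solves included. Here $n$ is the number of unknowns and $P$ is the mesh Péclet number. The result holds in exact arithmetic, for the MINI and Taylor–Hood elements on quasi-uniform meshes of a polygon, for every viscosity and every bounded divergence-free wind. With matrix multiplication of exponent $\omega>2$, the power $1/2$ becomes $(\omega-2)/(\omega-1)$. This power is sharp in a conditional sense. Any smaller one would solve general dense systems of a suitable condition number polynomially faster than both elimination and conjugate gradients on the normal equations.

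## Introduction

Our subject is the saddle point system of total order $n$

$$
\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad A=H+S,\tag{1}
$$

in which $H$ is symmetric positive definite, $S$ is skew-symmetric and $B$ has full column rank. Among the sources of (1) surveyed in [2], a central one is the Oseen problem

$$
-\nu\Delta u+(w\cdot\nabla)u+\nabla p=f,\qquad \nabla\cdot u=0,\qquad u|_{\partial\Omega}=0 .
$$

The wind $w$ is divergence-free, with $|w|\le U$. On a mesh of size $h$, the mesh Péclet number is $P=Uh/\nu$.

Bai, Yin and Su [3] introduced shift-splitting, and Cao, Du and Niu [4] carried it over to (1). A version with two shifts is studied in [5]. Huang and Su [1] replaced the shifted leading block by the HSS product of Bai, Golub and Ng [6], and gave a condition for convergence. Each step of these methods still solves a coupled system, which becomes easier as the shift grows, while the number of steps increases. What matters in the end is the total work at the best shift, and whether another method could do much better.

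For two-dimensional problems, nested dissection costs $O(n^{3/2})$, or $O(n^{\omega/2})$ with fast matrix multiplication [7, 8]. The bounds for standard block preconditioners deteriorate with $U/\nu=P/h$ [9]. Augmented Lagrangian methods are robust in experiments, but their analysis assumes exact solves with the augmented block [10, 11]. For scalar problems there are robust results on multigrid with a constant wind [12], on directed Laplacians [13], and on hierarchical matrices with clusters aligned to the flow [14].

Fix any $\omega\in(2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations, and put

$$
\gamma=\frac{\omega-2}{\omega-1}.
$$

Ordinary multiplication gives $\gamma=1/2$, and [15] allows $\gamma<0.272$. For the MINI and Taylor–Hood elements on quasi-uniform planar meshes, Theorem 3.1 solves (1) deterministically in

$$
\tilde O\big(\min\{\,n(1+P)^{\gamma},\ n^{\omega/2}\}\big)\tag{2}
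$$

exact operations, where $\tilde O$ hides logarithmic factors. The wind need not be smooth, and no mesh hierarchy is required. With ordinary multiplication, (2) is nearly linear for bounded $P$ and is $\tilde O(n^{5/4})$ for $P\approx1/h$. It reaches the cost of nested dissection only at $P\approx n$. We know of no earlier bound that is nearly linear in $n$ and sublinear in $P$ for general winds.

The bound follows from Theorem 2.1, which applies to arbitrary nonsingular matrices with local coupling on such meshes. Theorem 4.1 is a converse. It embeds general dense systems in MINI systems so efficiently that lowering $\gamma$ would improve on the standard dense solvers. This is a reduction, not an unconditional lower bound.

We shift both diagonal blocks, as in [1, 5], but by Laplacians instead of identity matrices. The shifted matrix is then elliptic in all unknowns. The key step, Lemma 2.2, shows that separated blocks of its inverse have numerical rank at most about $\sqrt{\ell/\alpha}$, where $\ell$ is their diameter and $\alpha$ is the shift.

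Several ingredients come from elsewhere. Rank bounds from energy inequalities go back to Bebendorf and Hackbusch [16], and our determinant argument adapts the dimension counts for harmonic functions in [17, 18]. Hierarchical arithmetic is due to Hackbusch [19]. Compressed nested dissection is known to tolerate growing ranks when a rank bound is assumed [20]. Balancing a shift against the inner cost is familiar for Helmholtz problems [21], and Kyng and Zhang [22] reduced general linear systems to other structured ones.

## On the Shift-Splitting Method with Laplacian Shifts

We count real arithmetic operations, square roots and comparisons. The symbol $\tilde O$ hides fixed powers of the logarithms of the sizes, norm bounds and reciprocal tolerances involved, and of $1/\alpha$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

Let $N\ge2$ be a power of two. Call the points of $\{0,\dots,N-1\}^2$ *cells*, and measure their distance in the maximum norm. We are given a graph whose vertices, called *sites*, are assigned to cells. For a constant $c_0$ we assume the following.

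**(G1)** Each cell holds at most $c_0$ sites, and each edge joins sites at distance at most 1.

**(G2)** The sites in any rectangle of cells lie in at most $c_0$ connected components of the subgraph induced by the sites at distance at most 1 from that rectangle.

In this section, the positive constants $c$ and $C$ depend only on $c_0$ and $\omega$. Some of the sites are *unknowns*. Vectors are indexed by the unknowns and extended by zero to the other sites. Define the symmetric matrix $L$ by

$$
\|x\|_L^2=x^TLx=\sum_{\text{edges }ij}(x_i-x_j)^2+N^{-4}|x|^2 .\tag{3}
$$

Then $\|L\|\le C$. A matrix is *local* if it only couples unknowns at distance at most 1.

Until Theorem 2.1, let $K$ be local, with $\|K\|\le c_0$ and $x^TKx\ge0$ for all $x$. We use the splitting

$$
2K=M-(\alpha L-K),\qquad M=\alpha L+K,\qquad 0<\alpha\le1 .
$$

The matrix $M$ is local, and

$$
\|M\|\le C,\qquad x^TMx\ge\alpha\|x\|_L^2\ge\alpha N^{-4}|x|^2 .\tag{4}
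$$

For a set $I$ of unknowns, let $G_I$ be the inverse of the principal submatrix $M[I,I]$. By (4), $\|G_I\|\le N^4/\alpha$. The following lemmas lead to a fast approximate inverse of $M$.

**Lemma 2.1** ([23, 24]). *A nonsingular $r\times r$ matrix can be inverted in $O(r^\omega)$ operations. A $k\times r$ matrix with $k\ge r$ can be QR-factorized in $O(kr^{\omega-1})$ operations. For a symmetric $r\times r$ matrix $X$, a diagonal $\Sigma$ and a matrix $V$ with $\|V^TV-I\|\le\eta$ and $\|X-V\Sigma V^T\|\le\eta\|X\|$ can be found deterministically in $\tilde O(r^\omega)$ operations.*

Consequently, let $Y=\Phi\Psi^T$ have factors of size $k\times r$. A factored matrix of rank at most $r_0$ within $\sigma_{r_0+1}(Y)+\eta$ of $Y$ can be found in $\tilde O(kr^{\omega-1})$ operations. One QR-factorizes both factors and diagonalizes the Gram matrix of the $r\times r$ core.

**Lemma 2.2.** *Let $D_t$ be the set of sites at distance at most $t$ from a fixed cell. Let $\ell$ be a positive multiple of 4, let $0<\eta<1$, and put $\lambda=\ln(2N/(\alpha\eta))$. For every set $I$ of unknowns, the block $G_I[I\cap D_\ell,\ I\setminus D_{2\ell}]$ is within $\eta$ of a matrix of rank at most $C\sqrt{\ell\lambda/\alpha}$.*

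**Proof.** Consider the vectors $x=G_Ib$, extended by zero, with $b$ supported in $I\setminus D_{2\ell}$. Let $e_t(x)$ be the part of (3) formed by the edges and sites contained in $D_t$. These quadratic forms increase with $t$. Let $O_t=D_{t+1}\setminus D_{t-1}$ for $t=\ell+2,\ell+6,\dots,2\ell-2$.

*An energy inequality.* Let $x'$ equal $x$ on $D_t$ and zero elsewhere. Since $Mx$ vanishes on $I\cap D_{2\ell}$, we have $x'^TMx=0$. By (4) and locality,

$$
\alpha e_{t-2}(x)\le x'^TMx'=-x'^TM(x-x')\le C\sum_{i\in O_t}x_i^2 .\tag{5}
$$

In particular, $x$ vanishes on $D_\ell$ whenever it vanishes on $O_t$. Hence the block has rank at most $C\ell$.

*A Poincaré inequality on the ring.* Fix an integer $a$ with $1\le a\le\ell$. The ring $O_t$ is a union of at most four rectangles. For each of them, (G2) provides at most $c_0$ disjoint connected subgraphs that cover it. These have $O(\ell)$ sites in total, and all their edges are counted in $e_{t+2}-e_{t-2}$.

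Walk around a spanning tree of each subgraph, using each tree edge twice. Require $x$ to vanish at the start and after every $a$ steps. This imposes at most $k=\lceil C\ell/a\rceil$ linear conditions. Under them, the Cauchy–Schwarz inequality on each stretch of $a$ steps gives

$$
\sum_{i\in O_t}x_i^2\le8a^2\big(e_{t+2}(x)-e_{t-2}(x)\big).
$$

Together with (5), this shows that

$$
e_{t+2}(x)\ge(1+c\alpha/a^2)\,e_{t-2}(x)\tag{6}
$$

on a subspace of codimension at most $k$. That subspace depends on $t$, so we compare determinants.

*The determinant argument.* Suppose that the block has $2k$ singular values of size at least $\eta$. Let $b$ range over the corresponding right singular subspace, and let $\mathcal X$ be the resulting $2k$-dimensional space of vectors $x$. On $\mathcal X$,

$$
e_\ell(x)\ge N^{-4}\eta^2|b|^2,\qquad e_{2\ell}(x)\le CN^8\alpha^{-2}|b|^2 .
$$

All eigenvalues of $e_{t+2}$ relative to $e_{t-2}$ on $\mathcal X$ are at least 1. By (6) and the minimax principle, at least $k$ of them are at least $1+c\alpha/a^2$. Multiplying over the $\ell/4$ values of $t$ yields

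$$
(1+c\alpha/a^2)^{k\ell/4}\le\frac{\det(e_{2\ell}|_{\mathcal X})}{\det(e_\ell|_{\mathcal X})}\le\Big(\frac{CN^{12}}{\alpha^2\eta^2}\Big)^{2k}.
$$

Therefore $\alpha\ell/a^2\le C_1\lambda$ for a constant $C_1\ge1$.

If $\alpha\ell\ge4C_1\lambda$, the choice $a=\lfloor\frac12\sqrt{\alpha\ell/(C_1\lambda)}\rfloor$ contradicts this inequality. So fewer than $2k\le C\sqrt{\ell\lambda/\alpha}$ singular values reach $\eta$. If $\alpha\ell<4C_1\lambda$, the exact rank bound $C\ell$ already suffices. □

We next describe a storage format of the type used in [19]. The *key* of an unknown in the cell $(z_1,z_2)$ is $z_1+z_2\in[0,2N)$. Let $\Gamma$ be a set of unknowns in which each key occurs at most $8c_0$ times. For a dyadic interval $J\subset[0,2N)$, let $\Gamma_J$ consist of the elements with key in $J$. These intervals form a binary tree with $d=\log_2(4N)$ levels.

A matrix on $\Gamma$ is in *$r$-form* if it is stored as $\sum_J\Phi_J\Psi_J^T$, where $\Phi_J$ and $\Psi_J$ are supported on the rows $\Gamma_J$ and have at most $r$ columns. A product with a vector then costs $O(|\Gamma|rd)$. Principal submatrices inherit the form, and the values of $r$ add under sums. A *sibling block* is a block with rows $\Gamma_{J'}$ and columns $\Gamma_{J''}$, where $J'$ and $J''$ are the two halves of a dyadic interval, in either order.

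**Lemma 2.3.** *Let $X$ be in $r$-form. Each of the following takes $\tilde O(|\Gamma|r^{\omega-1})$ operations.*

*(a) If $X+X^T$ is positive definite, computing $X^{-1}$ in $2rd$-form.*

*(b) If $\|X-X^*\|\le e$ and every sibling block of $X^*$ is within $\eta$ of a matrix of rank at most $r_0\ge1$, computing an $O(r_0)$-form within $(d+1)e+2d\eta$ of $X^*$.*

**Proof.** Whenever a pair of factors has more columns than rows, we multiply it out. Thus the factors at $J$ never need more than $|\Gamma_J|$ columns.

Only $J$ and its ancestors contribute to the two sibling blocks of $J$, or to the diagonal block of a leaf $J$. Collecting these contributions gives a $2rd$-form in which the term at $J$ consists exactly of those blocks.

(a) In this form,

$$
X[\Gamma_J,\Gamma_J]=X'+\Phi\Psi^T,
$$

where $X'$ is the direct sum of the principal submatrices for the two halves of $J$. All principal submatrices are nonsingular. The Woodbury formula gives

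$$
X[\Gamma_J,\Gamma_J]^{-1}=X'^{-1}-(X'^{-1}\Phi)(I+\Psi^TX'^{-1}\Phi)^{-1}(X'^{-T}\Psi)^T .
$$

Applied from the leaves upward, it produces the required form. Multiplying a term with $k$ rows by at most $2rd$ vectors costs $O(k(rd)^{\omega-1})$. Hence the work at $J$ is $\tilde O(|\Gamma_J|r^{\omega-1})$, and $\sum_J|\Gamma_J|=d|\Gamma|$.

(b) Approximate each sibling block by one of rank at most $r_0$, as described after Lemma 2.1. The error is at most $e+2\eta$ per block. The blocks on one level occupy disjoint rows and disjoint columns, so each level adds at most $e+2\eta$ to the error. □

**Lemma 2.4.** *Let $0<\delta<1$. A linear map $R$ with $\|R-M^{-1}\|\le\delta$ can be constructed in*

$$
\tilde O\big(N^2\min\{1/\alpha,\,N\}^{\omega-2}\big)
$$

*operations. Afterwards, a product of $R$ or $R^T$ with a vector costs $\tilde O(N^2)$.*

**Proof.** We identify a dyadic square $Q$ of cells, of side $m$, with its set of unknowns. Let $\partial Q$ consist of the unknowns in its outermost cells, and put $g_Q=G_Q[\partial Q,\partial Q]$. For a single cell, $g_Q=G_Q$ is computed directly.

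*Exact recursion.* For $m\ge2$, let $Q'$ range over the four quarters of $Q$, and put

$$
\Gamma=\bigcup\partial Q',\qquad G'=\bigoplus G_{Q'},\qquad g'=\bigoplus g_{Q'} .
$$

Then $\partial Q\subset\Gamma$ and $|\Gamma|=O(m)$, and each key occurs at most $8c_0$ times in $\Gamma$.

Let $T$ be the part of $M[Q,Q]$ that couples different quarters. It is supported on $\Gamma\times\Gamma$, so the Schur complement of $M[Q,Q]$ on $\Gamma$ is $g'^{-1}+T$. Thus

$$
F:=G_Q[\Gamma,\Gamma]=(g'^{-1}+T)^{-1},\qquad g_Q=F[\partial Q,\partial Q].\tag{7}
$$

Applying the resolvent identity twice gives $G_Q=G'+G'ZG'$, where $Z=TFT-T$ is supported on $\Gamma\times\Gamma$.

This identity computes $x=M^{-1}b$ in two passes. The upward pass finds $y_Q=(G_Qb|_Q)|_{\partial Q}$ from the concatenation $y'$ of the $y_{Q'}$:

$$
y_Q=(y'+g'Zy')|_{\partial Q}.\tag{8}
$$

The downward pass finds vectors $z_Q$ supported on $\partial Q$ with $x|_Q=G_Q(b|_Q+z_Q)$. It starts with $z_Q=0$ at the root and sets

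$$
z_{Q'}=\big(z_Q+Z(y'+g'z_Q)\big)\big|_{\partial Q'} .\tag{9}
$$

At the single cells we obtain $x$.

*Ranks.* Fix a tolerance $\eta$. In a sibling block of $g_Q$, the row keys all lie on one side of the column keys. Let $j\ge1$ be the gap between a row key and the nearest column key. Then $j\le2m$, and that row is at distance at least $j/2$ from every column.

For $i\ge5$, the rows with $2^i\le j<2^{i+1}$ lie on at most four segments of length at most $2^i$. They are covered by $O(1)$ sets $D_\ell$ centered at such rows, with $\ell=2^{i-3}$. The corresponding sets $D_{2\ell}$ contain no column. There are only $O(1)$ rows with $j<32$.

Apply Lemma 2.2 with $I=Q$ and tolerance $\eta/(Cd)$ to these $O(d)$ groups of rows, and sum the geometric series of ranks. Every sibling block of $g_Q$ is then within $\eta$ of a matrix of rank at most

$$
r_m=C\min\Big\{m,\ \sqrt{(m/\alpha)\ln(2N/(\alpha\eta))}\Big\}.
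$$

*Construction and cost.* Since $T$ only couples keys that differ by at most 2, it has an $O(1)$-form. From the leaves upward, evaluate (7) by Lemma 2.3(a), store $F$, and compress $g_Q$ to an $O(r_m)$-form by Lemma 2.3(b).

One square costs $\tilde O(mr_m^{\omega-1})$. This is at most $\tilde O(m^2N^{\omega-2})$. It is also at most $\tilde O(m^2\alpha^{2-\omega})$, because

$$
\min\{m,\sqrt{m/\alpha}\}^{\omega-1}\le m^{3-\omega}(m/\alpha)^{\omega-2}=m\,\alpha^{2-\omega}.
$$

There are $N^2/m^2$ squares of side $m$, which gives the stated total. Define $R$ by (8) and (9) with the computed matrices. Applying it costs $\tilde O(mr_m)\le\tilde O(m^2)$ per square. The transposed steps in reverse order apply $R^T$ at the same cost.

*Errors.* Call $X$ *$t$-bounded* if $\|X\|\le t$ and $x^TXx\ge|x|^2/t$ for all $x$. Its principal submatrices are then $t$-bounded, and its inverse is $t^3$-bounded. By (4), $M$ is $\Lambda$-bounded with $\Lambda=CN^4/\alpha$.

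The exact matrices $g_Q$ and $F$ are principal submatrices of $G_Q$. So they and their inverses are $\Lambda^9$-bounded, on every level. A perturbation of size $e\le\Lambda^{-9}/2$ keeps their symmetric parts positive definite and changes their inverses by at most $2\Lambda^{18}e$.

One level of the construction therefore turns a sufficiently small error $e$ into at most $\Lambda^{C}(e+\eta)$. The two passes form a product of $O(d)$ linear maps of norm at most $\Lambda^C$. With $\eta=\delta\Lambda^{-C'd}$ and $C'$ large enough, Lemma 2.3(a) applies at every step and $\|R-M^{-1}\|\le\delta$. Finally, $\ln(1/\eta)=\ln(1/\delta)+O(d\ln\Lambda)$ is absorbed by $\tilde O$. □

**Theorem 2.1.** *Assume (G1) and (G2). Let $K$ be any nonsingular local matrix with $\|K\|\le c_0$, and let $\rho\ge1$ be a given bound for $\|L^{1/2}K^{-1}L^{1/2}\|$. For every $b$ and $0<\varepsilon<1$, a vector $\tilde x$ with*

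$$
\|\tilde x-K^{-1}b\|_L\le\varepsilon\|K^{-1}b\|_L
$$

*can be computed deterministically in $\tilde O(\min\{N^2\rho^\gamma,\ N^\omega\})$ operations.*

**Proof.** First suppose that $x^TKx\ge0$ for all $x$, and put $K_0=L^{-1/2}KL^{-1/2}$. The matrix

$$
L^{1/2}M^{-1}KL^{-1/2}=K_0(\alpha I+K_0)^{-1}
$$

has norm at most 1, since $|(\alpha I+K_0)x|\ge|K_0x|$. Its inverse $I+\alpha K_0^{-1}$ has norm at most $1+\alpha\rho$.

Take $R$ from Lemma 2.4 with $\delta=c/(N^2(1+\alpha\rho))$. As $\|(R-M^{-1})Kx\|_L\le C\delta N^2\|x\|_L$, we obtain

$$
\frac{\|x\|_L}{2(1+\alpha\rho)}\le\|RKx\|_L\le2\|x\|_L .\tag{10}
$$

Lemma 2.4 with $K=0$ and $\alpha=1$ also approximates $L^{-1}$ to within $1/(2\|L\|)$, at cost $\tilde O(N^2)$. The symmetric part $R_L$ of that approximation lies between $\frac12L^{-1}$ and $\frac32L^{-1}$.

Apply conjugate gradients, starting from zero and preconditioned by $R_L$, to

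$$
(RK)^TL(RK)\,x=(RK)^TLR\,b .
$$

The solution is exactly $K^{-1}b$. By (10), the preconditioned condition number is at most $48(1+\alpha\rho)^2$, so $\tilde O(1+\alpha\rho)$ steps suffice. The total work is

$$
\tilde O\Big(N^2\big[\min\{1/\alpha,N\}^{\omega-2}+\alpha\rho\big]\Big).
$$

The choice $\alpha=\rho^{-1/(\omega-1)}$ gives $\tilde O(N^2\rho^\gamma)$, and $\alpha=1/\rho$ gives $\tilde O(N^\omega)$.

For general $K$, apply this result on two copies of the graph to

$$
\begin{pmatrix}0&K\\-K^T&0\end{pmatrix}\begin{pmatrix}y\\x\end{pmatrix}=\begin{pmatrix}b\\0\end{pmatrix}.
$$

This matrix is local and skew-symmetric, admits the same $\rho$, and has the solution $y=0$, $x=K^{-1}b$. □

One may always take $\rho=C\|K^{-1}\|$. For the Oseen problem a much smaller value is available.

## On the Oseen Problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected polygon with a conforming, shape-regular, quasi-uniform triangulation of maximal diameter $h$. Pressures are continuous and piecewise linear, and vanish at one chosen vertex. Velocities are continuous, vanish on $\partial\Omega$, and are of one of two types:

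- piecewise linear plus cubic bubbles (MINI);
- piecewise quadratic (Taylor–Hood), in which case we assume that every triangle has at least two interior edges.

The unknowns are nodal values, including those at the barycenters for MINI. We write $\|\cdot\|_0$ for the $L^2$ norm.

Let $\nu>0$, and let $w$ be divergence-free with $\|w\|_{L^\infty}\le U$. Put $\theta=\nu+Uh=\nu(1+P)$. The matrices $H$, $S$ and $B$ in (1) represent

$$
\nu(\nabla u,\nabla v)+a_0(u,v),\qquad s(u,v)=((w\cdot\nabla)u,v),\qquad (v,\nabla p).
$$

Here $a_0$ is an optional symmetric form, assembled elementwise, with $0\le a_0(v,v)\le c_1\theta h^{-2}\|v\|_0^2$. It allows streamline diffusion, grad-div or mass terms of that size. Constants may now depend on $\Omega$, the mesh regularity and $c_1$, but not on $h$, $\nu$ or $w$.

In the unknowns $(u,hp/\theta)$, after scaling the equations, (1) has the matrix

$$
K=\begin{pmatrix}A/\theta&B/h\\-B^T/h&0\end{pmatrix}.
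$$

Take one site for each node of each of the three scalar fields, including the nodes where the value is fixed. Join two sites of the same field if they belong to a common triangle. As cells, take half-open squares of side $h$ covering $\overline\Omega$, so that $N^2=\Theta(n)$.

**Lemma 3.1.** *Conditions (G1) and (G2) hold, $K$ is local and nonsingular, and $\|K\|\le C$. The norm $\|(u,p)\|_L$ is uniformly equivalent to $\|\nabla u\|_0+\|\nabla p\|_0$, and*

$$
\|L^{1/2}K^{-1}L^{1/2}\|\le C(1+P).
$$

**Proof.** Quasi-uniformity and the choice of cells give (G1) and locality. The $L^2$ norm of a finite element function is equivalent to $h$ times the norm of its nodal vector. Together with the inverse inequality, this gives $\|K\|\le C$.

For (G2), write $\overline\Omega$ as a union of a fixed number of convex sets. Each meets a rectangle of cells in a convex set. The triangles meeting that convex set are connected through common vertices, and their nodes lie within one cell of the rectangle.

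On each triangle, the squared gradient norm is equivalent to the sum of squared nodal differences. The graph of each field is connected, has $O(N^2)$ sites, and contains a site with value zero. Hence the last term of (3) is at most a constant times the first. This proves the norm equivalence.

We next verify the inequality of Bercovier and Pironneau [25]. It states that for each pressure $p\neq0$ there is a velocity $v$ with

$$
\|v\|_0=h,\qquad h^{-1}(v,\nabla p)\ge c\|\nabla p\|_0 .\tag{11}
$$

For MINI, take $v=\sum_\tau\beta_\tau\nabla p|_\tau$, where $\beta_\tau$ is the cubic bubble of mean 1 on the triangle $\tau$. For Taylor–Hood, take $v=\sum_e\beta_e(t_e\cdot\nabla p)t_e$, summed over interior edges, where $\beta_e$ is the quadratic edge bubble and $t_e$ is a unit tangent. In both cases $(v,\nabla p)\ge c\|\nabla p\|_0^2$ and $\|v\|_0\le C\|\nabla p\|_0$. Rescaling gives (11).

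Now let $x=(u,p)$ be any vector, and put $X=\|x\|_L$ and $\delta=|L^{-1/2}Kx|$. Testing $Kx$ with $x$ gives

$$
u^THu\le\theta\delta X,\qquad\text{so}\qquad \|\nabla u\|_0^2\le(1+P)\delta X .
$$

The velocity in (11) satisfies $\|\nabla v\|_0\le C$ and $v^THv\le C\theta$. Testing $Kx$ with $(v,0)$ therefore gives

$$
\begin{aligned}
c\|\nabla p\|_0&\le C\delta+\theta^{-1}(u^THu)^{1/2}(v^THv)^{1/2}+\theta^{-1}Uh\|\nabla u\|_0\\
&\le C\delta+C\sqrt{\delta X}+\|\nabla u\|_0 .
\end{aligned}
$$

Thus $X\le C\delta+C\sqrt{(1+P)\delta X}$, and so $X\le C(1+P)\delta$. □

**Theorem 3.1.** *Under the assumptions of this section, suppose that the assembled system (1), the mesh, $\nu$ and $U$ are given. Then (1) can be solved deterministically to relative accuracy $\varepsilon$, in the norm $\|\nabla u\|_0+(h/\theta)\|\nabla p\|_0$, in at most*

$$
C\min\{n(1+P)^\gamma,\ n^{\omega/2}\}\ \log^{C}\frac{n(2+P)}{\varepsilon}
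$$

*operations.*

**Proof.** By Lemma 3.1, Theorem 2.1 applies with $\rho=C(1+P)$ and $N^2=\Theta(n)$. □

Here $x^TKx\ge0$, so the system need not be doubled. Writing $L=\operatorname{diag}(L_u,L_p)$, the preconditioner in the original unknowns is the generalized shift-splitting matrix

$$
\begin{pmatrix}\alpha\theta L_u+A&B\\-B^T&\alpha h^2\theta^{-1}L_p\end{pmatrix}.
$$

For $\omega=3$ and $P\le n$, the added viscosity $\alpha\theta$ is of order $\sqrt{\nu(\nu+Uh)}$. This is the geometric mean of the physical viscosity and the viscosity of an upwind scheme.

## On the Sharpness of the Exponent

We use the MINI element with $a_0=0$ on the unit square. The domain is divided into equal small squares, each cut by a diagonal. Constants in this section are absolute.

Take the side of a small square as the unit of length and the center of one such square as the origin. Give the point $(i-j,i+j)$ the label $(i,j)$, for $i,j\in\frac12\mathbb Z$. The mesh vertices are the points with exactly one integer label. The other labelled points are centers of squares. We call a square *black* if both labels are integers and *white* if neither is. The differences along the two diagonals of a square are

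$$
\xi_{ij}(v)=v(i+\tfrac12,j)-v(i-\tfrac12,j),\qquad
\zeta_{ij}(v)=v(i,j+\tfrac12)-v(i,j-\tfrac12).
$$

For a velocity, these act on its first component.

Let $E$ be a $k\times k$ matrix with $\|E\|\le\frac12$, and put $j_l=2l-\frac12$ for $1\le l\le k$. The following squares are *active*:

- the black squares with $0\le i,j\le2k$, except $(0,0)$;
- the white squares $(-\frac12,j_l)$, $(2k+\frac12,j_l)$, $(j_l,-\frac12)$ and $(j_l,2k+\frac12)$.

They fit in a block of $O(k)\times O(k)$ squares, which we place in the interior of the domain. Put $\mu_{ij}=1+(E\otimes I_2)_{ij}$ on black squares with $1\le i,j\le2k$, and $\mu_{ij}=1$ otherwise. Then $\frac12\le\mu_{ij}\le\frac32$.

Let $\psi=2\beta_\tau/\mu_{ij}$ on both triangles $\tau$ of each active square, and $\psi=0$ elsewhere. The wind is $w=(-\partial_2\psi,\partial_1\psi)$. It is divergence-free, and $h\|w\|_{L^\infty}=\Theta(1)$.

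For $x\in\mathbb R^k$ write $\hat x=(x_1,-x_1,\dots,x_k,-x_k)$. Define a load and a readout by

$$
f_b(v)=\sum_{i=1}^{2k}\hat b_i\,\xi_{i0}(v),\qquad
\pi(v)_l=\tfrac12\big(\zeta_{0,2l-1}(v)-\zeta_{0,2l}(v)\big).
$$

They satisfy $|f_b(v)|\le C|b|\,\|\nabla v\|_0$ and $|\pi(v)|\le C\|\nabla v\|_0$.

**Lemma 4.1.** *For $x,y\in\mathbb R^k$ there are velocities $v_x,\chi_y\in\ker B^T$, supported on the active squares and their neighbors, such that $\pi(v_x)=x$ and, for every velocity $v$,*

$$
s(v_x,v)=f_{Ex}(v),\qquad s(v,\chi_y)=2y^TE\,\pi(v).\tag{12}
$$

*Moreover, $\|\nabla v_x\|_0\le C\sqrt k\,|x|$ and $\|\nabla\chi_y\|_0\le C\sqrt k\,|y|$.*

**Proof.** Since $w\cdot\nabla\beta_\tau=0$ and $s$ is skew-symmetric, bubbles do not contribute to $s$. For scalar piecewise linear functions, integration by parts on each triangle gives

$$
\int(w\cdot\nabla v')\,v=\int\psi\,(\partial_1v'\,\partial_2v-\partial_2v'\,\partial_1v).
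$$

The bracket is constant on each triangle. Its integral over a square is $\oint v'\,dv=\frac12(\xi(v')\zeta(v)-\zeta(v')\xi(v))$. Hence, if one of the two velocities has zero second component,

$$
s(v',v)=\sum_{\text{active}}\mu_{ij}^{-1}\big(\xi_{ij}(v')\zeta_{ij}(v)-\zeta_{ij}(v')\xi_{ij}(v)\big).\tag{13}
$$

We take the second components of $v_x$ and $\chi_y$ to be zero and specify only the vertex values of the first. The bubbles are chosen to give mean zero on every triangle. Since pressure gradients are piecewise constant, the resulting velocities lie in $\ker B^T$. Their gradient norms are at most $C$ times the Euclidean norms of their vertex values.

For integers $0\le i\le2k$ and $j=\frac12,\frac32,\dots,2k-\frac12$, put

$$
v_x(i,j)=-\sum_{j<j'\le2k}\mu_{ij'}\hat x_{j'},\qquad
v_x(2k+1,j_l)=v_x(2k,j_l)-x_l ,
$$

where $j'$ runs over integers. All other vertex values are zero.

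On the active black squares,

$$
\xi_{ij}(v_x)=0,\qquad \zeta_{ij}(v_x)=\mu_{ij}\hat x_j\quad(j\ge1),\qquad \zeta_{i0}(v_x)=-(\widehat{Ex})_i .
$$

The last identity uses $\sum_j\hat x_j=0$. In particular, $\pi(v_x)=x$. The sums over $i$ in (13) telescope, so the black squares contribute

$$
f_{Ex}(v)+\sum_{l=1}^kx_l\big(\zeta_{2k+1/2,\,j_l}(v)-\zeta_{-1/2,\,j_l}(v)\big)\tag{14}
$$

to $s(v_x,v)$.

On white squares, $\zeta(v_x)=0$. The value of $\xi(v_x)$ is $-x_l$ at $(2k+\frac12,j_l)$, is $v_x(0,j_l)=x_l$ at $(-\frac12,j_l)$, and is zero on the other active white squares. So the white squares cancel the sum in (14). This proves the first identity in (12).

To bound $v_x$, split $\mu_{ij}=1+(E\otimes I_2)_{ij}$ in its definition. Because the entries of $\hat x$ cancel in pairs, the first part contributes at most $|\hat x_{j+1/2}|$ at the vertex $(i,j)$. For fixed $j$, the second part is $E\otimes I_2$ applied to a truncation of $\hat x$, and so has norm at most $|\hat x|$. Thus the squares of the vertex values sum to at most $Ck|x|^2$.

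Finally, exchanging the two labels preserves the active squares, exchanges $\xi$ and $\zeta$, and replaces $E$ by $E^T$. It therefore reverses the sign of (13). Let $\chi_y(i,j)$ be the value at $(j,i)$ of the function $v_y$ constructed for $E^T$. The first identity and skew-symmetry give

$$
s(v,\chi_y)=\sum_{j=1}^{2k}(\widehat{E^Ty})_j\,\zeta_{0j}(v)=2y^TE\,\pi(v).
$$

The bound for $\chi_y$ follows from the one for $v_y$. □

**Theorem 4.1.** *Let $E_1,\dots,E_q$ be arbitrary real $k\times k$ matrices with $\|E_a\|\le\frac12$ and $\|E_a^{-1}\|\le2\kappa$. In $O(qk^2)$ operations one can assemble a MINI Oseen matrix on a uniform mesh of the unit square, with*

$$
n=\Theta(qk^2),\qquad P=\Theta(k\kappa),
$$

*that has the following property. Any systems $E_ax_a=b_a$, $1\le a\le q$, can all be solved to relative accuracy $\varepsilon$ by $O(\log(2q\kappa/\varepsilon))$ solves with this matrix. Each solve needs relative accuracy $c/(k\kappa)$ in the norm of Theorem 3.1, and $O(qk^2)$ further operations.*

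**Proof.** Place the $q$ blocks in a square array, separated by a few mesh squares, and add their winds. Put $E=\operatorname{diag}(E_1,\dots,E_q)$, add the loads, and concatenate the readouts. As the supports are disjoint, Lemma 4.1 holds for this $E$ with the same factor $C\sqrt k$.

Let $Ex=b$, and let $(u,p)$ solve (1) with $f=f_b$ and $g=0$. By (12),

$$
\nu(\nabla u,\nabla v)=s(v_x-u,v)\qquad\text{for all }v\in\ker B^T .
$$

Taking $v=u-v_x$ makes the right side vanish, so $\|\nabla u\|_0\le\|\nabla v_x\|_0$. Taking $v=\chi_y$ then gives

$$
2\,|y^TE(x-\pi(u))|\le\nu\|\nabla v_x\|_0\|\nabla\chi_y\|_0\le C\nu k|x||y|
$$

for every $y$. Hence $|x-\pi(u)|\le C\nu k\kappa|x|$. Choose $\nu=c/(k\kappa)$ so that this is at most $|x|/4$. Then $P=\Theta(k\kappa)$ and $\theta=\Theta(1)$.

By Lemma 3.1, the norm of $(u,p)$ is at most $Ck\kappa|b|\le Ck\kappa|x|$. A solve of relative accuracy $c/(k\kappa)$, with $c$ small, therefore changes $\pi(u)$ by at most $|x|/4$. So one solve approximates $x$ to within $|x|/2$.

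Repeating this with the residual, which costs $O(qk^2)$ to form, halves the error each time. Scale the nonzero $b_a$ to unit length, so that $2\le|x_a|\le2\kappa$. Then $O(\log(2q\kappa/\varepsilon))$ repetitions give relative accuracy $\varepsilon$ in every block. □

Now take $\kappa=k^{\omega-2}$. At this condition number, elimination costs $O(k^\omega)$ per system, and conjugate gradients on the normal equations cost $\tilde O(k^2\kappa)=\tilde O(k^\omega)$. For methods based on matrix-vector products, the linear dependence on $\kappa$ is necessary in general [26]. We know of no method that is polynomially faster than both, when $\omega$ is the best available exponent.

**Corollary 4.1.** *Let $0<\delta\le\gamma$ and $0<t\le(\omega-1)/2$. Suppose that the MINI systems of Theorem 3.1 with $P=\Theta(n^t)$ can be solved in $\tilde O(nP^{\gamma-\delta})$ operations. Then dense systems as in Theorem 4.1, with $\kappa=k^{\omega-2}$, can be solved in*

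$$
\tilde O\big(k^{\omega-\delta(\omega-1)}\big)
$$

*operations each, in batches of $q=\lceil k^{(\omega-1)/t-2}\rceil$. For $t=(\omega-1)/2$, this holds for a single system.*

**Proof.** Theorem 4.1 gives $P=\Theta(k^{\omega-1})$ and $n=\Theta(qk^2)$, so $P=\Theta(n^t)$. Since $\gamma(\omega-1)=\omega-2$, we have $nP^{\gamma-\delta}=\Theta(qk^{\omega-\delta(\omega-1)})$. □

Thus, if such dense systems admit no polynomial speedup, the power of $P$ in (2) is optimal at every polynomial growth rate of $P$, up to the point where nested dissection takes over. The winds used in the reduction vary on the scale of the mesh, so smooth winds may allow faster methods. We have not optimized the logarithmic factors or analyzed rounding errors, and we make no claim in three dimensions.

## References

[1] Z.-H. Huang, H. Su, On the generalized shift-HSS splitting methods for nonsingular saddle point problem.

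[2] M. Benzi, G. H. Golub, J. Liesen, Numerical solution of saddle point problems, Acta Numer. 14 (2005).

[3] Z.-Z. Bai, J.-F. Yin, Y.-F. Su, A shift-splitting preconditioner for non-Hermitian positive definite matrices, J. Comput. Math. 24 (2006).

[4] Y. Cao, J. Du, Q. Niu, Shift-splitting preconditioners for saddle point problems, J. Comput. Appl. Math. 272 (2014).

[5] D. K. Salkuyeh, M. Masoudi, D. Hezari, On the generalized shift-splitting preconditioner for saddle point problems, arXiv:1412.8449.

[6] Z.-Z. Bai, G. H. Golub, M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003).

[7] A. George, Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10 (1973).

[8] R. J. Lipton, D. J. Rose, R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979).

[9] H. C. Elman, D. J. Silvester, A. J. Wathen, Finite Elements and Fast Iterative Solvers, 2nd ed., Oxford University Press, 2014.

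[10] M. Benzi, M. A. Olshanskii, An augmented Lagrangian-based approach to the Oseen problem, SIAM J. Sci. Comput. 28 (2006).

[11] P. E. Farrell, L. Mitchell, F. Wechsung, An augmented Lagrangian preconditioner for the 3D stationary incompressible Navier–Stokes equations at high Reynolds number, arXiv:1810.03315.

[12] M. A. Olshanskii, A. Reusken, Convergence analysis of a multigrid method for a convection-dominated model problem, SIAM J. Numer. Anal. 42 (2004).

[13] M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, A. Vladu, Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs, Proc. STOC 2017.

[14] A. Saunier, L. Agelas, A. Anciaux Sedrakian, I. Ben Gharbia, X. Claeys, Hierarchical matrix approximability of inverse of convection dominated finite element matrices, arXiv:2512.04824.

[15] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, More asymmetry yields faster matrix multiplication, Proc. SODA 2025.

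[16] M. Bebendorf, W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients, Numer. Math. 95 (2003).

[17] T. H. Colding, W. P. Minicozzi II, Weyl type bounds for harmonic functions, Invent. Math. 131 (1998).

[18] P. Li, J. Wang, Counting dimensions of $L$-harmonic functions, Ann. of Math. 152 (2000).

[19] W. Hackbusch, A sparse matrix arithmetic based on $\mathcal H$-matrices. Part I, Computing 62 (1999).

[20] J. Xia, Efficient structured multifrontal factorization for general large sparse matrices, SIAM J. Sci. Comput. 35 (2013).

[21] M. J. Gander, I. G. Graham, E. A. Spence, Applying GMRES to the Helmholtz equation with shifted Laplacian preconditioning: what is the largest shift for which wavenumber-independent convergence is guaranteed?, Numer. Math. 131 (2015).

[22] R. Kyng, P. Zhang, Hardness results for structured linear systems, arXiv:1705.02944.

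[23] J. Demmel, I. Dumitriu, O. Holtz, Fast linear algebra is stable, Numer. Math. 108 (2007).

[24] A. Sobczyk, Deterministic complexity analysis of Hermitian eigenproblems, Proc. ICALP 2025.

[25] M. Bercovier, O. Pironneau, Error estimates for finite element method solution of the Stokes problem in the primitive variables, Numer. Math. 33 (1979).

[26] M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
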